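# Discrete gradient method for subanalytic functions: convergence without the approximation assumption

Claude

*Autonomous unpublished manuscript*

**Abstract**

The convergence theorem for the discrete gradient method of Bagirov, Karasözen and Sezer assumes that discrete gradients approximate the subdifferential locally uniformly. We show that the theorem is false without this assumption, even for a convex piecewise linear function. We then change the discrete gradient so that the approximation property can be proved. The main tool is a deterministic rule which approximates subgradients of any locally Lipschitz subanalytic function on $\mathbb R^n$, to any accuracy and locally uniformly, from $O(n)$ function values. This order is optimal. For such functions the modified method either drives the objective to $-\infty$ or has only Clarke stationary accumulation points. One discrete gradient costs $O(n)$ values if the function is also of max or min type. In general the cost is multiplied by an arbitrarily slowly growing factor, and for $n\ge3$ no bounded cost suffices. The results concern exact arithmetic with extremely small increments.

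**Keywords:** nonsmooth optimization, derivative-free optimization, discrete gradients, subanalytic functions.

**Mathematical Subject Classification:** 65K05, 90C56, 49J52.

## 1 Introduction

We study the problem

$$\text{minimize}\quad f(x)\quad\text{subject to}\quad x\in\mathbb R^n, \tag{1}$$

where $f$ is locally Lipschitz and only its values are available.

The discrete gradient method [1] works in stages with radii $\lambda_k\to+0$. At stage $k$ it replaces subgradients by vectors $\Gamma_k(x,g)$ computed from function values, where $g$ belongs to the unit sphere $S_1$. Its analysis rests on two properties. The first is the mean value inequality

$$f(x+\lambda_kg)-f(x)\le\lambda_k\langle\Gamma_k(x,g),g\rangle. \tag{2}$$

The second is that, at a given point $x^*$,

$$\sup_{g\in S_1}\operatorname{dist}\big(\Gamma_k(x,g),\partial f(x^*)\big)\to0\quad\text{as }x\to x^*,\ k\to\infty. \tag{3}$$

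The discrete gradient of [1] uses $n+2$ values and satisfies (2) with equality. Property (3) is supplied by a hypothesis, Assumption 1 of [1]. Theorem 1 of that paper proves Clarke stationarity of accumulation points under this hypothesis, for semismooth quasidifferentiable functions with polyhedral quasidifferentials and bounded level sets. Kiwiel [2] removed the boundedness of level sets, but his analysis also takes an approximation property as given.

The difficulty in (3) is that $x$ moves, so a kink of $f$ may pass between the evaluation points at every stage. Results at a fixed point do not address this. These include [1, Section 4], lexicographic differentiation [3] and the compass differences of Khan and Yuan [4] for two variables.

Other methods avoid the difficulty by randomization [5, 6], by access to the components of $f$ [7], or by sampling asymptotically dense sets of directions or points [8, 9]. Dense sampling needs very little regularity, but it does not produce subgradients. On the full Lipschitz class, every deterministic method needs a number of oracle calls exponential in $n$ to reach sufficiently accurate approximate stationarity [10, 11].

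In this paper we prove the following.

1. Assumption 1 cannot be deleted from [1, Theorem 1] (Proposition 1).
2. For locally Lipschitz subanalytic functions, $O(n)$ values suffice to approximate a subgradient deterministically and locally uniformly (Theorem 1). The number of values depends neither on $f$ nor on the accuracy. We know of no earlier deterministic rule with this property whose cost depends on $n$ alone, even for semialgebraic functions.
3. With discrete gradients built from this rule, the method converges for every locally Lipschitz subanalytic function and every starting point (Theorem 2). Assumption 1, quasidifferentiability and bounded level sets are not required.
4. For subanalytic functions of max or min type, such as the clustering function of [1], a discrete gradient costs $O(n)$ values. In general its cost grows with $k$, as slowly as we wish. For $n\ge3$, properties (2) and (3) force some growth (Proposition 2).

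Several ingredients are borrowed. Increments of separated magnitudes appear in [1, 3]. Counting parameters and replacing generic points by rapidly varying sequences are familiar in algebraic complexity; see Koiran [12]. We compare vectors through one inner product, as in Freivalds' test, and correct errors as in Reed–Solomon codes. The pruning of an expander follows Upfal [13], and bisection on slopes was analysed by Kong and Lewis [14].

Section 2 collects the tools and Section 3 gives the negative results. Subgradients are approximated in Section 4, and discrete gradients are constructed in Section 5. Sections 6 and 7 treat descent directions and the method itself. Conclusions are drawn in Section 8.

## 2 Preliminaries

We write $B(x,r)$ for a closed Euclidean ball and $e_j$ for the $j$-th coordinate vector.

### 2.1 The Clarke subdifferential

The Clarke subdifferential $\partial f(x)$ is the convex hull of all limits of gradients at points tending to $x$. It is nonempty and compact, and the mapping $\partial f$ is upper semicontinuous [15]. A point $x$ is *stationary* if $0\in\partial f(x)$.

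We call $f$ *approximately convex* at $x^*$ if for every $\varepsilon>0$ there is a neighborhood $V$ of $x^*$ such that

$$f(y')\ge f(y)+\langle v,y'-y\rangle-\varepsilon\|y'-y\|\qquad\forall\,y,y'\in V,\ v\in\partial f(y). \tag{4}$$

We say that $f$ is *of max or min type* if, at each point, $f$ or $-f$ is approximately convex. Convex functions and finite sums of maxima of finitely many $C^1$ functions satisfy (4). Hence smooth minimax problems and the clustering function $m^{-1}\sum_i\min_s\|x^s-c^i\|^2$ are covered.

### 2.2 Subanalytic functions

A set or function is called *definable* if it is globally subanalytic [16]. A continuous function on $\mathbb R^n$ is *subanalytic* if its restriction to every closed ball is definable. Examples are continuous semialgebraic functions and functions built from real analytic ones by finitely many sums, products, maxima and minima.

We use the following facts. For (D1)–(D5) see [16], and for (D5) also [17].

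**(D1)** Sets described by first-order formulas in definable data are definable. A definable family of nonempty sets has a definable selection.

**(D2)** A definable subset of $\mathbb R^D$ has dimension less than $D$ exactly when its interior is empty. The boundary of a definable set has empty interior. Projections do not increase dimension. A definable family of $m$-dimensional sets over a base $A$ has total dimension $m+\dim A$.

**(D3)** A definable function on $\mathbb R^n$ is $C^2$ outside a closed definable set with empty interior.

**(D4)** For a definable $\varphi:A\times\mathbb R\to\mathbb R$ there is $\nu$ such that, for every $a$, after removal of at most $\nu$ points the function $\varphi(a,\cdot)$ is $C^1$ and monotone on each remaining interval.

**(D5)** For a definable $\varphi:A\times(0,1)\to\mathbb R$ there is a finite set of exponents with the following property. For every $a$, either $\varphi(a,t)=0$ for all small $t$, or $t^{-\rho}\varphi(a,t)$ has a finite nonzero limit as $t\to+0$ for one of these exponents $\rho$.

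**(D6)** If $f$ is definable and locally Lipschitz and $y(\cdot)$ is a $C^1$ curve, then for almost every $t$ we have $(f\circ y)'(t)=\langle v,y'(t)\rangle$ for all $v\in\partial f(y(t))$ [18, Theorem 5.8].

These facts hold in every polynomially bounded o-minimal structure on the real field, and so do our proofs.

Let $f$ be locally Lipschitz and subanalytic, and let $\Pi$ be the projection onto a closed ball. Then $f\circ\Pi$ is definable, globally Lipschitz and equal to $f$ on the ball. Thus local statements need only be proved for definable, globally Lipschitz functions.

### 2.3 Expanders

There are an absolute integer constant $d$ and multigraphs $H_i$, $i\ge1$, with $2^i$ vertices and degrees at most $d$, such that

$$\text{at least }2|X|\text{ edges leave each vertex set }X\text{ with }|X|\le2^{i-1}. \tag{5}$$

It suffices to take bounded-degree expanders [19] and repeat each edge a fixed number of times. We fix such a family.

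## 3 Two obstructions

The first example shows that the discrete gradient itself has to be changed. In it we use the notation of [1, Definition 1 and Algorithms 1, 2].

**Proposition 1** *Let*

$$f(x)=\max\{x_2-x_1,\ 3x_1-x_2,\ \|x\|_\infty-10\},\qquad x\in\mathbb R^3.$$

*Take any $\alpha\in(0,1]$ and any parameter sequences with $\lambda_k\le1$ and $z_k(\lambda_k)\le\lambda_k/2$. For suitable initial directions, the method of [1] started at the origin never moves, although the origin is not stationary.*

**Proof:** The third term is inactive when $\|x\|_\infty\le2$, which covers all points below. The function is convex and $f(-2t,-3t,0)=-t$ for small $t>0$, so the origin is not stationary.

Fix a stage and put $\lambda=\lambda_k$ and $h=\alpha z_k(\lambda_k)\le\lambda/2$. Choose

$$e=(1,1,1),\qquad g^1=\lambda^{-1}\big(-h,-h,\sqrt{\lambda^2-2h^2}\big).$$

The third coordinate of $g^1$ is the largest in modulus, so the third coordinate of the discrete gradient is determined by equality in (2). The other two are difference quotients along points whose first two coordinates are $(-h,-h)$, $(0,-h)$, $(0,-h+\alpha h)$. The values of $f$ there are $0$, $h$, $h-\alpha h$. Hence $v^1=(1,-1,0)$.

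If the search has not stopped, its next direction is $g^2=(-1,1,0)/\sqrt2$. Since $f(\lambda g^2)>0$, this direction is rejected. At all points used for the second discrete gradient we have $f(x)=x_2-x_1$. Thus $v^2=-v^1$, the convex hull contains zero, and the stage ends without a step. $\triangle$

This function satisfies every hypothesis of [1, Theorem 1] other than Assumption 1. The next result limits what any modification can achieve.

**Proposition 2** *Let $n\ge3$, $\lambda_k\to+0$ and $M\in\mathbb N$. Suppose $\Gamma_k(x,g)$ is computed deterministically, possibly adaptively, from at most $M$ values of $f$ in $B(x,2\lambda_k)$. Then there is a piecewise linear $f$ for which (2) fails or (3) fails at $x^*=0$.*

**Proof:** Apply the $k$-th rule at $x=3\lambda_ke_3$ with $g=e_1$. By adding queries, we may assume that their number does not depend on $k$ and that they include $x$ and $x+\lambda_kg$. Put $\pi(z)=(z_1/z_3,z_2/z_3)$. This map is bounded on the possible queries, uniformly in $k$.

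We prescribe the answers successively. Let $z^{k,l}$ be the $l$-th query of the $k$-th rule. Pass to a subsequence of $k$ along which $\pi(z^{k,l})$ converges to some $p^l$, and answer $p^l_1z^{k,l}_3$. After finitely many steps we obtain outputs $\Gamma_k$ along an infinite subsequence.

Choose $a\in\mathbb R^2$ such that $\langle a,\cdot\rangle$ is injective on the finite set $\{p^l\}$. Choose a function

$$\varphi(t)=\beta+\beta't+\sum_j\beta_j|t-t_j|$$

equal to the constant $p_1^l$ near each $\langle a,p^l\rangle$. For $z_3>0$, the function $z_3\varphi(\langle a,\pi(z)\rangle)$ coincides with

$$f_a(z)=\beta z_3+\beta'(a_1z_1+a_2z_2)+\sum_j\beta_j|a_1z_1+a_2z_2-t_jz_3|.$$

So $f_a$ gives the prescribed answers for all large $k$ in the subsequence.

The first two coordinates of every subgradient of $f_a$ form a multiple of $a$. If (3) holds for two nonparallel choices of $a$, the first two coordinates of $\Gamma_k$ tend to zero. But $f_a(x+\lambda_kg)-f_a(x)=\lambda_k$, so (2) requires the first coordinate to be at least one. $\triangle$

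## 4 Approximation of subgradients

In this section $f$ is definable and globally Lipschitz with constant $L$, and $\Sigma$ is the exceptional set from (D3). The guiding idea is that a point of $\mathbb R^n$ can create only $O(n)$ coincidences with increments of widely different magnitudes.

Call $\xi\in\mathbb R^D$ *$p$-separated* if

$$0<\xi_1\le2^{-p},\qquad 0<\xi_{j+1}\le\xi_j^{\,p},\quad j=1,\dots,D-1.$$

**Proposition 3** *Let $Z_y\subset\mathbb R^D$, $y\in\mathbb R^n$, be a definable family with $\dim Z_y\le D-n-1$. Then for all sufficiently large $p$, no set $Z_y$ contains a $p$-separated point.*

**Proof:** We first prove a claim by induction on $D$. If $\varphi:\mathbb R^D\to[0,\infty)$ is definable and its zero set has empty interior, then for all large $p$ we have $\varphi(\xi)>\xi_D^p$ at every $p$-separated $\xi$.

By (D2), the function $\varphi(\xi',\cdot)$ has finitely many zeros for all $\xi'\in\mathbb R^{D-1}$ outside a set with empty interior. By (D5), there is an integer $p_0$ such that each of these $\xi'$ satisfies $\varphi(\xi',t)>t^{p_0}$ for small $t>0$. Therefore the definable function

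$$\psi(\xi')=\sup\{s\in[0,1]:\ \varphi(\xi',t)>t^{p_0}\ \ \forall t\in(0,s)\}$$

has a zero set with empty interior.

Let $p\ge p_0$ be large and let $\xi=(\xi',\xi_D)$ be $p$-separated. If $D=1$, then $\psi$ is a positive constant and $\xi_1<\psi$. If $D>1$, induction gives $\psi(\xi')>\xi_{D-1}^p\ge\xi_D$. In both cases $\varphi(\xi)>\xi_D^{p_0}\ge\xi_D^p$, which proves the claim.

By (D2), the set $\bigcup_yZ_y$ has dimension at most $D-1$. Apply the claim to the characteristic function of its complement. $\triangle$

### 4.1 Difference quotients at separated scales

Let $R$ be the least integer with $2^R\ge22dn$, and put

$$Q=400d^3n,\qquad \Lambda=2(3n+1)4^{R-1}.$$

For an integer $N\ge2$ define

$$E(\theta)=2^{-N^\theta},\qquad \omega=E(Qn),\qquad \eta=E(Qn+1)=\omega^N.$$

We call $\theta$ the *level* of the number $E(\theta)$. Two elementary observations will be used.

**(L1)** A vector is $\sqrt N$-separated if its first coordinate has level at least $1/2$ and successive levels increase by at least $1/2$.

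**(L2)** If $N\ge16$ and $\theta\ge1$, every number in $[E(\theta)^2,2E(\theta)]$ has level within $1/4$ of $\theta$.

Put $a_t=Qn+1+tn$. Define *test vectors* $w^1,\dots,w^Q$ and *offsets* $q^0,\dots,q^\Lambda$ in $\mathbb R^n$ by

$$w^l_j=E((l-1)n+j),\qquad q^t_j=E(a_t+j).$$

At a point $y$ we use the quotients

$$D(t,w)=\frac{f(y+q^t+q^t_nw)-f(y+q^t)}{q^t_n},\qquad w\in[0,1]^n.$$

All points occurring here lie in $B(y,2^{-N})$.

For $0\le t<\Lambda$, let $\Omega_t$ consist of the vectors $(E(\theta_1),\dots,E(\theta_n))$ with

$$\theta_1\ge a_t+\tfrac34,\qquad \theta_{j+1}\ge\theta_j+\tfrac12,\qquad \theta_n\le a_t+2n+\tfrac14.$$

This set is convex in the level coordinates. It contains $q^{t+1}$ and every vector whose levels are within $1/4$ of those of $q^t$.

Call the index $t$ *regular* at $y$ if $y+\Omega_t$ does not meet $\Sigma$ and any two gradients of $f$ on $y+\Omega_t$ differ by at most $\eta^2$ in norm. From now on, "large $N$" means larger than a threshold which depends on $f$ but not on $y$.

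**Proposition 4** *For large $N$ and every $y\in\mathbb R^n$, at most $2n$ indices are not regular at $y$.*

**Proof:** For $\kappa\in(0,1)$, let $\chi(\kappa)$ be the supremum of

$$\min_{\kappa s\le\tau\le s}\ \tau\,|\partial_j\partial_if(z+\tau e_j)| \tag{6}$$

over all $i,j,z$ and $s>0$ for which the segment in (6) misses $\Sigma$. If the minimum is $\mu>0$, the second derivative has constant sign on the segment, and integration gives $\mu\ln(1/\kappa)\le2L$. Hence $\chi(\kappa)\to0$ as $\kappa\to+0$. Since $\chi$ is definable, (D5) gives a rational $\gamma>0$ such that $\chi(\kappa)\le\kappa^{2\gamma}$ for small $\kappa$.

Define

$$P_y^{ij}=\{q:\ q_j>0,\ y+q\notin\Sigma,\ |\partial_j\partial_if(y+q)|\le q_j^{\gamma-1}\},$$

$$Y_y=(\Sigma-y)\cup\bigcup_{i,j}\operatorname{bd}P^{ij}_y.$$

By (D2), $\dim Y_y\le n-1$.

Suppose that $Y_y$ meets $\Omega_t$ for $n+1$ indices of the same parity. Concatenate one point from each intersection, in increasing order of $t$. By (L1) the result is a $\sqrt N$-separated point of $(Y_y)^{n+1}$. This product has codimension at least $n+1$, so for large $N$ we contradict Proposition 3. Thus $Y_y$ meets at most $2n$ of the sets $\Omega_t$.

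Now let $\Omega_t\cap Y_y=\emptyset$ and fix $i,j$. Vary the $j$-th coordinate of $q^t$ over $[(q_j^t)^2,q_j^t]$. By (L2) this segment lies in $\Omega_t$. Applying (6) with $s=\kappa=q^t_j$, we find a point $q$ on it with

$$q_j|\partial_j\partial_if(y+q)|\le(q_j^t)^{2\gamma}\le q_j^\gamma.$$

So the connected set $\Omega_t$ meets $P_y^{ij}$ and misses its boundary. It follows that $\Omega_t\subset P_y^{ij}$ for all $i,j$.

Join two points of $\Omega_t$ by a segment in the level coordinates. Each $q_j$ is monotone along this path and is at most $\eta^{N^{3/4}}$. Consequently $\partial_if(y+q)$ changes by at most

$$\sum_j\int q_j^{\gamma-1}|dq_j|\le n\gamma^{-1}\eta^{\gamma N^{3/4}}.$$

For large $N$ this is at most $\eta^2/\sqrt n$, and $t$ is regular. $\triangle$

For an interval $I$ of indices write $D(I,w)=D(\min I,w)$. Call $I$ *clean* if all its indices are regular, and in this case put $v_I=\nabla f(y+q^{\min I})$. For large $N$, every clean $I$ satisfies

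$$|D(I,w)-\langle v_I,w\rangle|\le\eta,\qquad \|v_{I'}-v_I\|\le\eta \tag{7}$$

for all $w\in[0,1]^n$ and all subintervals $I'\subset I$. Indeed, by (L2) and the mean value theorem the first error is at most $\sqrt n\,\eta^2$. The second is at most $\Lambda\eta^2$, because $q^t,q^{t+1}\in\Omega_t$.

### 4.2 Computation of subgradients

We do not know which indices are regular, and computing a full difference gradient at more than $2n$ of them would cost order $n^2$. Instead we grow a collection of intervals which mostly have the same gradient, using a bounded number of quotients per interval.

Split $\{0,\dots,\Lambda-1\}$ into $3n+1$ consecutive *blocks* of length $2\cdot4^{R-1}$. Put $\tau_i=\eta\omega^{-3i}$.

**Algorithm 1** Computation of the vector $G_N(y)$.

*Step 1.* Take the first unused block. Let $P$ consist of its two halves and set $i=1$.

*Step 2.* Put $m=2^i$ and identify the members of $P$ with the vertices of $H_i$. For each edge $\{I,I'\}$ take the first unused test vector $w$. The edge *passes* if

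$$|D(I,w)-D(I',w)|\le\tau_i.$$

If more than $m/8$ edges fail, abandon the block and go to Step 1.

*Step 3.* Among the sets $X\subset P$ with $|X|\le m/2$ which are left by at most $|X|$ passed edges, choose a largest one, $X_0$. Put $A=P\setminus X_0$.

*Step 4.* If $i<R$, choose $m/2$ members of $A$ and let $P$ consist of their quarters. Increase $i$ by one and go to Step 2.

*Step 5.* Choose distinct $I_1,\dots,I_{19dn}\in A$ and put $u^l=(1,l^{-1},\dots,l^{-(n-1)})$. Return a vector $v$ which minimizes the $10dn$-th smallest of the residuals

$$|D(I_l,u^l)-\langle v,u^l\rangle|,\qquad l=1,\dots,19dn.$$

If the blocks or test vectors run out, the algorithm returns zero. All choices are made by fixed rules.

We refer to an execution of Steps 2 and 3 as *round $i$*. By (5), in Step 3 we have $2|X_0|\le|X_0|+m/8$, that is,

$$|X_0|\le m/8. \tag{8}$$

Hence $A$ is large enough for Steps 4 and 5. Step 5 amounts to finitely many linear programs. The algorithm uses at most $4Q+38dn=C_0n$ function values, where $C_0$ is an absolute constant.

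Any $n$ of the vectors $u^l$ form an invertible Vandermonde matrix. Comparing the output with $v=0$ therefore shows that, for every $N$,

$$\|G_N(y)\|\le C(n)L, \tag{9}$$

where $C(n)$ depends only on $n$.

Call a passed edge $\{I,I'\}$ of round $i$ *false* if both intervals are clean and $\|v_I-v_{I'}\|>\tau_i\omega^{-2}$.

**Proposition 5** *For large $N$ and every $y$, at most $n$ false edges occur in the whole run of Algorithm 1.*

**Proof:** Consider a false edge with test vector $w$, and put $\Delta=v_I-v_{I'}$. By (7), $|\langle\Delta,w\rangle|\le3\tau_i$. The orthogonal projection $\tilde w$ of $w$ onto $\Delta^\perp$ therefore satisfies $\|\tilde w-w\|\le3\omega^2$. All coordinates of $w$ are at least $\omega$, so by (L2) the levels of $\tilde w$ are within $1/4$ of those of $w$.

Suppose there are $n+1$ false edges. List their vectors $\tilde w$ in the order of use. After them, list the distinct offsets belonging to the ends of these edges, in increasing order of index. Let their number be $M\le2n+2$. By (L1), the concatenation is $\sqrt N$-separated.

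For suitable indices $b(l),c(l)\le M$, it belongs to the set $Z_y$ of tuples $(z^1,\dots,z^{n+1},p^1,\dots,p^M)$ such that all points $y+p^j$ lie outside $\Sigma$ and

$$\Delta_l:=\nabla f(y+p^{b(l)})-\nabla f(y+p^{c(l)})\ne0,\qquad\langle\Delta_l,z^l\rangle=0,\qquad l=1,\dots,n+1.$$

This family is definable. For fixed $y,p^1,\dots,p^M$, each $z^l$ is confined to a hyperplane, so $Z_y$ has codimension at least $n+1$. There are finitely many choices of $M,b,c$, and the families do not depend on $N$. Proposition 3 gives a contradiction for large $N$. $\triangle$

**Theorem 1** *Let $f$ be definable and globally Lipschitz. There is $N_0$ such that for every $N\ge N_0$ and every $y\in\mathbb R^n$ there is a point $y'\notin\Sigma$ with*

$$\|y'-y\|\le2^{-N},\qquad\|G_N(y)-\nabla f(y')\|\le2^{-N}.$$

*The vector $G_N(y)$ is computed from at most $C_0n$ values of $f$ in $B(y,2^{-N})$.*

**Proof:** For a block used by the algorithm, let $b$ be its number of nonregular indices and let $\ell$ be its number of false edges over all rounds. Put $e=db+\ell$. Summing over the blocks, Propositions 4 and 5 give

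$$\sum(b+\ell)\le3n,\qquad\sum e\le3dn. \tag{10}$$

*Most members of $A$ agree.* We claim that, after Step 3 of round $i$, one can remove at most $3e$ members from $A$ so that the remaining ones are clean and satisfy

$$\|v_I-v_{I'}\|\le2^i\tau_i\omega^{-2}. \tag{11}$$

This is trivial if $e>m/2$, so assume $e\le m/2$. Call a passed edge *bad* if it is false or has an end which is not clean. The members of $P$ are disjoint, so there are at most $e$ bad edges in the round. Consider the graph on $A$ formed by the passed edges which are not bad.

Let $X$ be a component with $|X|\le3m/8$. By (8), $|X_0\cup X|\le m/2$. The maximality of $X_0$ then implies that more than $|X|$ passed edges join $X$ to $A\setminus X$. These edges are all bad, and each is counted for at most two components. Hence such components contain at most $2e$ vertices in total.

There is at most one larger component. Otherwise one of them would satisfy $3m/8<|X|\le m/2$, and by (5) more than $3m/4$ edges would leave it. At most $m/8$ of them failed, and at most $|X_0|\le m/8$ passed edges lead to $X_0$. More than $m/2$ would thus be bad, contrary to $e\le m/2$.

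Remove the small components and the at most $b$ members which are not clean. Summing along paths in the remaining component gives (11). We call the members that remain *good*.

*Abandoned blocks are cheap.* For large $N$ and $0\le i\le R$,

$$\sqrt n\,\big(2^i\tau_i\omega^{-2}+2\eta\big)+2\eta\le\tau_{i+1}. \tag{12}$$

By (7), (11) and (12), every edge of round $i+1$ between quarters of good members passes. There are at most $12e$ other vertices, so at most $12de$ edges fail. If the block is abandoned in this round, its number $m$ of vertices satisfies $m<96de$.

If the block is abandoned in round 1, then $b\ge1$, since otherwise (7) and (12) make all edges pass. In both cases $b+\ell\ge1$ and $m\le96de$.

A block whose last round has $m$ vertices uses at most $dm$ test vectors. By (10), at most $3n$ blocks are abandoned, and together they use at most $288d^3n$ test vectors. Any one further block needs at most $d2^R<44d^2n$. Thus neither the blocks nor the test vectors run out, and Step 5 is reached.

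*The output is accurate.* At most $3e\le9dn$ of the intervals in Step 5 are not good. Let $v^*=v_I$ for a good one. By (7), (11) and (12), the residual of $v^*$ is at most $\tau_{R+1}$ at every good interval, hence at $10dn$ or more indices.

The output $G_N(y)$ therefore also has $10dn$ residuals not exceeding $\tau_{R+1}$. At least $n$ of them belong to good intervals, and at these indices

$$|\langle G_N(y)-v^*,u^l\rangle|\le2\tau_{R+1}=2\omega^{N-3R-3}.$$

The corresponding Vandermonde matrix belongs to a finite list depending only on $n$. Since $\omega\le2^{-N}$, we obtain $\|G_N(y)-v^*\|\le2^{-N}$ for large $N$. Take $y'=y+q^{\min I}$. $\triangle$

**Remark 1** The order $n$ is optimal among Borel measurable rules, even for linear functions. Let $f(x)=\langle a,x\rangle$, where $a$ is a standard Gaussian vector. Conditionally on the answers to at most $n-1$ adaptive queries, the component of $a$ in a direction orthogonal to the queries is still standard Gaussian. Any output is thus within distance one of $a$ with probability less than $0.7$. By dominated convergence, no sequence of such rules converges to $a$ for every $a$.

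## 5 Discrete gradients

Let $x\in\mathbb R^n$, $g\in S_1$, $\lambda>0$, and let $T\ge0$ and $N\ge2$ be integers with $r=2^{-N}\le\lambda$. The slope of an interval $[a,b]\subset[0,1]$ is

$$s([a,b])=\frac{f(x+\lambda bg)-f(x+\lambda ag)}{\lambda(b-a)}.$$

Put $J_0=[0,1]$. For $j<T$, let $J_{j+1}$ be the half of $J_j$ with the larger slope, taking the left one in case of a tie. Let $\mathcal E$ be the set of the $T+2$ endpoints of $J_0,\dots,J_T$.

**Definition 1** *Among the vectors $G_N(x+\lambda tg)$, $t\in\mathcal E$, let $\bar G$ be the first with the largest inner product with $g$. The discrete gradient is*

$$\Gamma(x,g,\lambda,T,N)=\bar G+\max\{0,\ s(J_0)-\langle\bar G,g\rangle\}\,g.$$

This vector satisfies the mean value inequality (2) by construction. It uses at most $(C_0n+1)(T+2)$ values of $f$, all in $B(x,2\lambda)$. It remains to show that the correction along $g$ is small.

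**Proposition 6** *Let $f$ be definable and $L$-Lipschitz, and let $N\ge N_0$. There is a point $y'\in B(x,2\lambda)\setminus\Sigma$ with the following properties.*

*(a) With a constant $K$ depending only on $f$,*

$$\|\Gamma-\nabla f(y')\|\le2r+4\sqrt n\,L\,2^Tr/\lambda+K2^{-T}.$$

*(b) If $f$ or $-f$ satisfies the inequality in (4) on $B(x,2\lambda)$, then*

$$\|\Gamma-\nabla f(y')\|\le2r+2Lr/\lambda+2\varepsilon.$$

**Proof:** For $t\in\mathcal E$, let $y^t$ be the point given by Theorem 1 at $x+\lambda tg$. Let $y'$ be the one corresponding to $\bar G$, and put

$$\zeta=\max\Big\{0,\ s(J_0)-\max_{t\in\mathcal E}\langle\nabla f(y^t),g\rangle\Big\}.$$

The correction in Definition 1 has norm at most $\zeta+r$. Hence $\|\Gamma-\nabla f(y')\|\le\zeta+2r$, and we have to estimate $\zeta$.

(a) For $t\in\mathbb R$ define

$$\psi(t)=\min\{\langle v,g\rangle:\ v\in\partial f(x+\lambda tg+p),\ \|p\|\le r\},\qquad\bar\psi=\max_{t\in\mathcal E}\psi(t).$$

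By (D1), a minimizing $p=p(t)$ can be chosen definably in $(x,g,\lambda,r,t)$. By (D4), after removal of at most $\nu$ points, $\psi$ and all coordinates of $p$ are $C^1$ and monotone on each remaining interval. Here $\nu$ depends only on $f$.

Let $J'_j=[a,b]$ be the discarded half of $J_j$, and suppose it contains no removed point. Both its ends belong to $\mathcal E$, so $\psi\le\bar\psi$ on it. Monotonicity of the coordinates gives

$$\int_a^b\|p'(t)\|\,dt\le\|p(b)-p(a)\|_1\le2\sqrt n\,r.$$

Applying (D6) to the curve $y(t)=x+\lambda tg+p(t)$, we obtain

$$f(y(b))-f(y(a))\le\lambda\bar\psi(b-a)+2\sqrt n\,Lr.$$

Deleting $p(a)$ and $p(b)$ changes the left side by at most $2Lr$. Since $b-a\ge2^{-T}$,

$$s(J'_j)\le\mu:=\bar\psi+4\sqrt n\,L\,2^Tr/\lambda. \tag{13}$$

The discarded halves have disjoint interiors, so (13) holds for all but at most $2\nu$ values of $j$.

The numbers $s(J_j)-\mu$ are nondecreasing in $j$ and do not exceed $2L$. Suppose the first is positive. Since $s(J_{j+1})=2s(J_j)-s(J'_j)$, they at least double whenever (13) holds. Thus in all cases

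$$s(J_0)-\mu\le2L\,2^{2\nu-T}.$$

As $\langle\nabla f(y^t),g\rangle\ge\psi(t)$, assertion (a) follows with $K=2^{2\nu+1}L$.

(b) If $f$ satisfies (4), apply it at $y^1$ with the second point $x$. If $-f$ does, apply it at $y^0$ with the second point $x+\lambda g$. For $t=1$ or $t=0$, respectively, we get

$$\lambda\langle\nabla f(y^t),g\rangle\ge f(x+\lambda g)-f(x)-2Lr-\varepsilon(\lambda+r).$$

Therefore $\zeta\le2Lr/\lambda+2\varepsilon$. $\triangle$

Now choose numbers $\lambda_k\in(0,1]$ and integers $T_k\ge0$, $N_k\ge2$ such that

$$\lambda_k\to0,\qquad 2^{-N_k}\le\lambda_k,\qquad 2^{T_k-N_k}/\lambda_k\to0. \tag{14}$$

For example, one may take $N_k=T_k+2+2\lceil\log_2(1/\lambda_k)\rceil$. This requires no knowledge of $f$. Put $\Gamma_k(x,g)=\Gamma(x,g,\lambda_k,T_k,N_k)$.

**Corollary 1** *Let $f$ be locally Lipschitz and subanalytic, and let (14) hold. If $T_k\to\infty$, or if $f$ is of max or min type, then (3) holds at every point $x^*$.*

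**Proof:** Replace $f$ by its composition with the projection onto $B(x^*,1)$. This does not change $\Gamma_k(x,g)$ for $x$ near $x^*$ and large $k$. Since $N_k\to\infty$, Proposition 6 applies for large $k$. It shows that, uniformly in $g$, the distance from $\Gamma_k(x,g)$ to a gradient taken in $B(x,2\lambda_k)$ tends to zero as $x\to x^*$ and $k\to\infty$. Upper semicontinuity of $\partial f$ gives (3). $\triangle$

## 6 Computation of descent directions

We use the direction search of [1], which goes back to Wolfe [20], with the new discrete gradients. Let $x,\lambda,T,N$, a tolerance $\delta>0$ and a number $c\in(0,1)$ be given.

**Algorithm 2** Search for a descent direction.

*Step 1.* Take any $g^1\in S_1$ and set $j=1$.

*Step 2.* Compute $v^j=\Gamma(x,g^j,\lambda,T,N)$ and the shortest vector $\bar v^j$ in $\operatorname{co}\{v^1,\dots,v^j\}$. If $\|\bar v^j\|\le\delta$, return $\bar v^j$.

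*Step 3.* Put $g^{j+1}=-\bar v^j/\|\bar v^j\|$. If

$$f(x+\lambda g^{j+1})-f(x)\le-c\lambda\|\bar v^j\|,$$

return $\bar v^j$. Otherwise increase $j$ by one and go to Step 2.

By (9) and Definition 1, the discrete gradients at $x$ are bounded in norm by a number $\bar C>0$ independent of $g$. The next estimate is standard. We include it because only the inequality (2) is now available.

**Proposition 7** *Algorithm 2 stops after computing at most $1+4\bar C^2(1-c)^{-2}\delta^{-2}$ discrete gradients.*

**Proof:** If iteration $j$ does not stop, (2) gives $\langle v^{j+1},\bar v^j\rangle<c\|\bar v^j\|^2$. Thus for $t\in[0,1]$,

$$\|\bar v^{j+1}\|^2\le\|\bar v^j\|^2-2t(1-c)\|\bar v^j\|^2+4t^2\bar C^2.$$

Put $\beta=(1-c)^2/(4\bar C^2)$ and $t=(1-c)\|\bar v^j\|^2/(4\bar C^2)$. Then

$$\|\bar v^{j+1}\|^2\le\|\bar v^j\|^2-\beta\|\bar v^j\|^4.$$

As long as these vectors are nonzero, $\|\bar v^j\|^{-2}$ increases by at least $\beta$ per iteration, and it starts above $\beta$. Hence $\|\bar v^j\|>\delta$ implies $j<1/(\beta\delta^2)$. $\triangle$

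## 7 The discrete gradient method

Fix sequences satisfying (14), tolerances $\delta_k\to+0$ and numbers $0<c_2\le c_1<1$.

**Algorithm 3** Discrete gradient method.

*Step 1.* Take any $x^0\in\mathbb R^n$. Set $x=x^0$ and $k=0$.

*Step 2.* Run Algorithm 2 at $x$ with $\lambda_k,T_k,N_k,\delta_k$ and $c=c_1$. Let $\bar v$ be its output.

*Step 3.* If $\|\bar v\|\le\delta_k$, end stage $k$: put $x^{k+1}=x$, increase $k$ by one and go to Step 2.

*Step 4.* Put $g=-\bar v/\|\bar v\|$ and choose any $\sigma\ge\lambda_k$ with

$$f(x+\sigma g)-f(x)\le-c_2\sigma\|\bar v\|. \tag{15}$$

Replace $x$ by $x+\sigma g$ and go to Step 2.

The choice $\sigma=\lambda_k$ is always admissible. By the *iterates* we mean the successive points at which Step 2 is executed. They include all the points $x^k$.

**Theorem 2** *Let $f$ be locally Lipschitz and subanalytic. Assume that either*

*(a) $T_k\to\infty$, at any rate; or*

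*(b) $f$ is of max or min type, in which case $T_k=0$ is allowed.*

*Then, for every starting point and all admissible initial directions and step lengths, one of the following holds:*

1. *the values of $f$ at the iterates tend to $-\infty$;*
2. *every stage is finite, and every accumulation point $x^*$ of the iterates satisfies $0\in\partial f(x^*)$.*

*Each discrete gradient at stage $k$ uses at most $(C_0n+1)(T_k+2)$ function values, where $C_0$ is an absolute constant.*

**Proof:** The cost was established in Section 5, and Step 2 is finite by Proposition 7. The values of $f$ at the iterates do not increase. Suppose they are bounded below. By (15), every step of stage $k$ lowers $f$ by at least $c_2\lambda_k\delta_k$, so every stage is finite.

We finish with an argument of the kind used by Kiwiel [2, 5]. Let $x^*$ be an accumulation point, and suppose that

$$2\mu:=\operatorname{dist}(0,\partial f(x^*))>0.$$

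By Corollary 1, there are $\beta>0$ and $k_0$ such that, for $k\ge k_0$, we have $\delta_k<\mu$ and

$$\Gamma_k(x,g)\in\partial f(x^*)+B(0,\mu)\qquad\forall\,x\in B(x^*,\beta),\ g\in S_1.$$

The set on the right is convex, and its elements have norm at least $\mu$. Hence $\|\bar v\|\ge\mu$ whenever Step 2 is executed in $B(x^*,\beta)$ with $k\ge k_0$. Such a stage cannot end in this ball. Moreover, by (15), each of its steps starting in the ball lowers $f$ by at least $c_2\mu$ times the length of the step.

Since all stages are finite, infinitely many of them contain an iterate in $B(x^*,\beta/2)$. Each such stage with $k\ge k_0$ must afterwards leave $B(x^*,\beta)$, and so lowers $f$ by at least $c_2\mu\beta/2$. This contradicts the lower bound on the values. $\triangle$

**Remark 2** The stopping test can be made quantitative. Let $f$ be locally Lipschitz and subanalytic, and let $\{f\le f(x^0)\}$ be bounded. Let $L$ be a Lipschitz constant on a ball containing the $3$-neighborhood of this set. Take $\delta_k\le1/2$ and

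$$T_k=\lceil2\log_2(1/\delta_k)\rceil,\qquad N_k=2T_k+\lceil\log_2(1/\lambda_k)\rceil.$$

The error in Proposition 6(a) is then $O(\delta_k^2)$. So for all large $k$, some convex combination of gradients taken in $B(x^{k+1},2\lambda_k)$ has norm at most $2\delta_k$. By Proposition 7, each direction search then uses $O\big(n(L+1)^2\delta_k^{-2}\log(1/\delta_k)\big)$ values. The constant in this bound depends only on $c_1$, while the first admissible $k$ depends on $f$ and $x^0$.

**Remark 3** The hypotheses of [1, Theorem 1] also admit some functions which are not subanalytic. One method can cover both classes. Before ending a stage, run the direction search of [1] as well, and take a step if it finds a descent direction. Every $x^{k+1}$ then passes both stopping tests. Near a nonstationary point and for large $k$, Assumption 1 of [1] excludes passing its test, while Corollary 1 excludes passing ours. Accumulation points of $\{x^k\}$ are therefore stationary under either set of hypotheses.

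## 8 Conclusions

The approximation assumption cannot be omitted for the original discrete gradient method. For locally Lipschitz subanalytic functions it becomes unnecessary once the discrete gradient is modified. The reason is that subgradients of these functions can be approximated deterministically and locally uniformly from $O(n)$ values, the same order as gradients of smooth functions. For max or min type this is also the cost of a discrete gradient. For general subanalytic functions of at least three variables, an unbounded cost is necessary and an arbitrarily slowly growing one is sufficient.

These results count exact function values. The constant $C_0$ is large and the increments in Algorithm 1 are far below floating point precision, so we make no claim of numerical efficiency. We do not know whether the same count can be achieved with increments of moderate size.
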